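# A Short Proof of Sampling-Based Dimension Reduction for Subspace Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deshpande and Varadarajan proved that, for every $p\ge1$, adaptive sampling finds a few input points whose span contains a $k$-dimensional subspace with $L_p$-error at most $1+\epsilon$ times the optimum. We give a short proof of their theorem, for the same algorithm and with the same success probability. It follows a single volume, whose expected change in each step can be computed exactly. For fixed $p$, the argument also shows that $O(k\,\epsilon^{-\max(1,p/2)}\log(2k/\epsilon))$ samples suffice with constant probability, in place of $\tilde O(k^{p+3}+(k/\epsilon)^{p+2})$, and that no initial approximation is needed. Their bi-criteria and projective clustering results follow as corollaries.

**Keywords:** subspace approximation, adaptive sampling, projective clustering

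## 1. INTRODUCTION

A common way to summarize high-dimensional data is to fit a low-dimensional subspace to it. In *subspace approximation*, the fit to points $a_1,\dots,a_m\in\mathbb R^n$ is measured by the sum of the $p$-th powers of their distances to a $k$-dimensional subspace. In *projective clustering*, we fit $s$ such subspaces and charge each point for the nearest one.

For $p=2$, subspace approximation is solved by the singular value decomposition, and sampling algorithms can be analyzed through singular values [3, 5, 6]. For general $p$, Deshpande and Varadarajan [4] showed that *adaptive sampling*, which favors points far from the span of the current sample, reduces the dimension to $\mathrm{poly}(k/\epsilon)$. Their proof rotates an optimal subspace into the span of the sample in $k$ phases, one direction at a time. It bounds the length of the phases using an angle-drop lemma from [9], a lemma on witness points, and a Chernoff bound. The later extensions to other loss functions and to non-adaptive sampling [1, 7] keep this argument.

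We treat all $k$ directions at once and compare against one fixed subspace. The proof needs no phases, rotations, witnesses or concentration bounds. It uses the base-times-height formula for volume, Pythagoras' theorem, and the inequalities of Minkowski and Markov.

## 2. OUR RESULTS

We write $|v|$ for Euclidean length and $\pi_U$ for orthogonal projection onto $U$. For a sequence $v=(v_1,\dots,v_m)$ of vectors or numbers, and for a set $X$, let
$$\|v\|_p=\Big(\sum_{i=1}^m|v_i|^p\Big)^{1/p},\qquad \mathrm{err}(X)=\Big(\sum_{i=1}^m d(a_i,X)^p\Big)^{1/p}.$$
Throughout, $1\le p<\infty$, $0<\epsilon\le1$, $0<\eta<1$ and $\gamma=\max(1,p/2)$. Logarithms are to base 2, and $O(\cdot)$ may hide factors depending on $p$.

**Subspace Approximation Problem:** Minimize $\mathrm{err}(H)$ over $k$-dimensional linear subspaces $H$. We write $H_k^*$ for a minimizer.

**Subspace Projective Clustering:** Minimize $\mathrm{err}(H)$ over unions $H$ of $s$ such subspaces. We write $H^*$ for a minimizer.

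Our results, and their relation to earlier work, are as follows.

1. In Sections 3 and 4 we prove the main theorem of [4], which is Theorem 9 there. It starts from a subspace $V$ with $\dim V\ge k$ and $\mathrm{err}(V)\le2\,\mathrm{err}(H_k^*)$, and takes $O((20k/\epsilon)^p(k^2/\epsilon)\log(k/\epsilon))$ adaptive samples. It asserts that, with probability at least $1-(\epsilon/2k)^{2k^2/\epsilon}$, the span of $V$ and the sample contains a $(1+\epsilon)$-approximate $k$-dimensional subspace. Corollary 4 is this statement with the factor $k^p$ removed. The proof has three parts.

   (a) Project a basis of a fixed subspace $F$ away from the current span $U$, and consider its volume. One sampling step multiplies the $p$-th power of this volume, in expectation, by exactly $\mathrm{err}(U+F)^p/\mathrm{err}(U)^p$.

   (b) If this ratio is close to 1, then the projection of $F$ onto $U$ is almost as good as $F$. So the volume shrinks geometrically until we succeed.

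   (c) For $F=H_k^*$ this proves nothing, because the volume vanishes as soon as $U$ captures one direction of $F$. We therefore tilt $H_k^*$ slightly into new coordinates that no input point uses. The error barely changes, and the volume now has a positive lower bound, so it cannot shrink for long.

   Part (b) is a one-sided version of an observation of Sohler and Woodruff [10, Lemma 6 and Remark 7]. Volumes were used to analyze adaptive sampling by Deshpande and Vempala [5], in [4, Section 3], and recently for $p=2$ by Epperly [6]. Those arguments follow the volume of the *sample* and bound the error of its whole span. The volume in (c) is a regularized determinant, a familiar potential in online algorithms (see, e.g., [2]). Adding coordinates for the sake of the analysis is also a known device, for example for the perceptron [8]. Our contribution is to apply this potential to the *optimal subspace* and combine it with (b). We prove every lemma that we use.

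2. In Section 5 we remove the hypothesis on $V$ by choosing the tilt more carefully. One run of adaptive sampling from $V=\{0\}$ then gives both the bi-criteria result and the complete dimension reduction of [4], with a sample nearly linear in $k$.

   The same potential shows that some $O((k/\epsilon)\log(2k/\epsilon))$ input points always span a $(1+\epsilon)$-approximate $k$-dimensional subspace. Shyamalkumar and Varadarajan [9] proved a bound of $\tilde O(k^2/\epsilon)$. Woodruff and Yasuda [11] obtained $\tilde O(k/\epsilon)$ for $1<p<2$, using Lewis weights and Dvoretzky's theorem, and conjectured that $O(k/\epsilon)$ points suffice in general [11, Question 1.11]. Our bound confirms this up to a logarithmic factor.

3. In Section 6 we deduce the projective clustering theorem [4, Theorem 11], whose proof is omitted from the proceedings paper.

## 3. VOLUME UNDER ADAPTIVE SAMPLING

The only sampling algorithm we need is the one from [4, Section 6].

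> **Adaptive Sampling**
>
> Input: $a_1,\dots,a_m\in\mathbb R^n$, a subspace $V$, and an integer $T$.
>
> Output: a subset $S\subseteq[m]$ of size at most $T$.
>
> 1. Set $S=\emptyset$ and $U_0=V$. For $t=1,\dots,T$:
>
>    (a) Pick $i$ with probability $d(a_i,U_{t-1})^p/\mathrm{err}(U_{t-1})^p$.
>
>    (b) Add $i$ to $S$ and set $U_t=U_{t-1}+\mathrm{span}(a_i)$.
>
> 2. Return $S$.

If $\mathrm{err}(U_{t-1})=0$, we pick nothing and set $U_t=U_{t-1}$.

Fix vectors $f_1,\dots,f_\ell$ in a Euclidean space containing $\mathbb R^n$, and let $F$ be their span. Their volume modulo a subspace $U$ is
$$\phi(U)=\prod_{j=1}^{\ell} d\big(f_j,\;U+\mathrm{span}(f_1,\dots,f_{j-1})\big).$$

**LEMMA 1.** *If $\mathrm{err}(U)>0$ and $U'$ is obtained from $U$ by one step of adaptive sampling, then*
$$\mathbb E\big[\phi(U')^p\big]=\phi(U)^p\,\frac{\mathrm{err}(U+F)^p}{\mathrm{err}(U)^p}.$$

PROOF. The volume of the parallelepiped spanned by a list of vectors is the product of the distances of each vector from the span of its predecessors. It does not depend on the order of the list. Apply this to an orthonormal basis of $U$ followed by $a_i,f_1,\dots,f_\ell$, and to the same basis followed by $f_1,\dots,f_\ell,a_i$. We get
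$$d(a_i,U)\;\phi\big(U+\mathrm{span}(a_i)\big)=\phi(U)\;d(a_i,U+F).\tag{1}$$
Take $p$-th powers, sum over $i$, and divide by $\mathrm{err}(U)^p$. □

## 4. DIMENSION REDUCTION FOR SUBSPACE APPROXIMATION

Let $H\subseteq\mathbb R^n$ be a finite union of subspaces whose span has dimension at most $r$, where $r\ge1$. The main case is $H=H_k^*$ and $r=k$; unions are needed only in Section 6. Call a subspace $U\subseteq\mathbb R^n$ *good* if
$$\mathrm{err}(\pi_U(H))\le(1+\epsilon)\,\mathrm{err}(H),$$
and *bad* otherwise.

**THEOREM 2.** *Suppose that $\mathrm{err}(V)\le2\,\mathrm{err}(H)$ and*
$$T\ge(3/\epsilon)^\gamma\big(pr\log(7/\epsilon)+\log(1/\eta)\big).$$
*Then, with probability at least $1-\eta$, one of $U_0,\dots,U_T$ is good.*

PROOF. Let $b_i$ be a point of $H$ nearest to $a_i$, so that $\|a-b\|_p=\mathrm{err}(H)$. Let $G$ be the orthogonal complement of $V$ in $V+\mathrm{span}(H)$, and let $g_1,\dots,g_\ell$ be an orthonormal basis of $G$. Note that $\ell\le r$. Extend $\mathbb R^n$ to $\mathbb R^{n+\ell}$ by new orthonormal coordinate vectors $e_1,\dots,e_\ell$. For weights $L_j>0$, define the tilted basis and the tilted points
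$$f_j=L_jg_j+e_j,\qquad c_i=b_i+\sum_{j=1}^\ell\frac{\langle b_i,g_j\rangle}{L_j}\,e_j .$$
At the end we will choose the weights so that
$$\|c-b\|_p\le(\epsilon/2)\,\mathrm{err}(H).\tag{2}$$
Define $F$ and $\phi$ as in Section 3, and let $\delta=(\epsilon/3)^\gamma$. Every subspace $U$ with $V\subseteq U\subseteq\mathbb R^n$ has the following two properties.

(i) *$\phi(U)\ge1$.* The unit vector $e_j$ is orthogonal to $U$ and to $f_1,\dots,f_{j-1}$, and $\langle f_j,e_j\rangle=1$. Hence each factor of $\phi(U)$ is at least 1.

(ii) *If $U$ is bad, then $\mathrm{err}(U)^p>(1+\delta)\,\mathrm{err}(U+F)^p$.* We have
$$c_i=\pi_Vb_i+\sum_j\frac{\langle b_i,g_j\rangle}{L_j}f_j\in U+F,\qquad \pi_Uc_i=\pi_Ub_i\in\pi_U(H).$$
If the inequality failed, then Lemma 3 below, with $W=U+F$ and $\theta=\epsilon/3$, together with (2), would give
$$\mathrm{err}(\pi_U(H))\le\Big(1+\frac\epsilon3\Big)\|a-c\|_p\le\Big(1+\frac\epsilon3\Big)\Big(1+\frac\epsilon2\Big)\mathrm{err}(H)\le(1+\epsilon)\,\mathrm{err}(H).$$

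Let $Z_t=\phi(U_t)^p$ if $U_0,\dots,U_t$ are all bad, and let $Z_t=0$ otherwise. Conditioning on the first $t-1$ steps and using Lemma 1 and (ii), we get $\mathbb E[Z_t]\le\mathbb E[Z_{t-1}]/(1+\delta)\le2^{-\delta}\,\mathbb E[Z_{t-1}]$. By (i) and Markov's inequality, for every $t\le T$,
$$\Pr(U_0,\dots,U_T\text{ are all bad})\le\mathbb E[Z_T]\le2^{-\delta(T-t)}\,\mathbb E[Z_t].\tag{3}$$

Now take $L_j=6/\epsilon$ for all $j$. Then
$$|c_i-b_i|=\frac\epsilon6\,d(b_i,V)\le\frac\epsilon6\big(d(a_i,H)+d(a_i,V)\big),$$
so (2) follows from $\mathrm{err}(V)\le2\,\mathrm{err}(H)$. Moreover $Z_0\le\prod_j|f_j|^p\le(7/\epsilon)^{pr}$. Thus (3) with $t=0$ bounds the failure probability by $2^{-\delta T}(7/\epsilon)^{pr}\le\eta$. □

**LEMMA 3.** *Let $U\subseteq W$ be subspaces with $\mathrm{err}(U)^p\le(1+\theta^\gamma)\,\mathrm{err}(W)^p$, where $\theta>0$. Then, for any $c_1,\dots,c_m\in W$,*
$$\Big(\sum_{i=1}^m|a_i-\pi_Uc_i|^p\Big)^{1/p}\le(1+\theta)\,\|a-c\|_p .$$

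PROOF. Put $w_i=|a_i-\pi_Uc_i|$, $x_i=|a_i-c_i|$, $y_i=d(a_i,U)$ and $z_i=d(a_i,W)$. Then $z_i\le x_i$ and $z_i\le y_i$. Also $z_i\le d(a_i-c_i,U)$, because $c_i+U\subseteq W$. Using Pythagoras' theorem twice,
$$w_i^2=y_i^2+|\pi_U(a_i-c_i)|^2=y_i^2+x_i^2-d(a_i-c_i,U)^2\le x_i^2+(y_i^2-z_i^2).\tag{4}$$
Let $q=\min(p,2)$, so that $p=q\gamma$. The function $u\mapsto u^{q/2}$ is concave, so adding $y_i^2-z_i^2$ to its argument raises it no more at $u=x_i^2$ than at $u=z_i^2$. Hence $w_i^q\le x_i^q+(y_i^q-z_i^q)$. Since $\gamma\ge1$, we also have $(y_i^q-z_i^q)^\gamma\le y_i^p-z_i^p$. Minkowski's inequality with exponent $\gamma$ now gives
$$\|w\|_p^q\le\|x\|_p^q+\big(\|y\|_p^p-\|z\|_p^p\big)^{1/\gamma}\le\|x\|_p^q+\theta\|z\|_p^q\le(1+\theta)\|x\|_p^q .$$
The lemma follows because $q\ge1$. □

**COROLLARY 4** (Theorem 9 of [4], with a smaller sample). *Suppose that $\dim V\ge k$, that $\mathrm{err}(V)\le2\,\mathrm{err}(H_k^*)$, and that $T\ge(20/\epsilon)^p(k^2/\epsilon)\log(2k/\epsilon)$. Then, with probability at least $1-(\epsilon/2k)^{2k^2/\epsilon}$, the subspace $U_T$ contains a $k$-dimensional subspace $H'$ with $\mathrm{err}(H')\le(1+\epsilon)\,\mathrm{err}(H_k^*)$.*

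PROOF. Apply Theorem 2 with $H=H_k^*$, $r=k$ and $\eta=(\epsilon/2k)^{2k^2/\epsilon}$. The given $T$ is large enough because $\gamma\le p$, $\log(7/\epsilon)\le3\log(2k/\epsilon)$ and $(3p+2)3^p\le20^p$. If $U_t$ is good, extend $\pi_{U_t}(H_k^*)$ to a $k$-dimensional subspace $H'$ of $U_T$. This cannot increase its error. □

## 5. DOING WITHOUT AN INITIAL SUBSPACE

The proof of the main theorem is now complete. In [4], the subspace $V$ is built by a separate algorithm, whose analysis takes three sections. Here we show that this preparation can be skipped.

### 5.1 Sampling from an arbitrary start

The idea is to tilt less in the directions where the input is large. This increases the initial volume, but the first $r$ steps cancel the increase.

**THEOREM 5.** *Let $V$ be any subspace of $\mathbb R^n$, and suppose that*
$$T\ge r+(3/\epsilon)^\gamma\big(pr\log(7r/\epsilon)+\log(1/\eta)\big).$$
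*Then, with probability at least $1-\eta$, one of $U_0,\dots,U_T$ is good.*

PROOF. If $\mathrm{err}(H)=0$, the input lies in $H$ and spans at most $r$ dimensions. Then $U_r$ contains every $a_i$ and is good. Otherwise, scale the input so that $\mathrm{err}(H)=1$. Up to (3), the proof of Theorem 2 did not use the hypothesis on $V$, and it holds for any orthonormal basis of $G$ and any weights satisfying (2). We keep its notation and make new choices of both.

For a unit vector $g$, let $\sigma(g)=(\sum_i|\langle a_i,g\rangle|^p)^{1/p}$. For $j=\ell,\ell-1,\dots,1$, let $g_j$ minimize $\sigma$ among the unit vectors of $G$ orthogonal to $g_{j+1},\dots,g_\ell$. Put
$$\sigma_j=\sigma(g_j),\qquad L_j=(2r/\epsilon)(1+\sigma_j).$$
Since $|\langle b_i,g_j\rangle|\le|a_i-b_i|+|\langle a_i,g_j\rangle|$, we have $\|c-b\|_p\le\sum_j(1+\sigma_j)/L_j\le\epsilon/2$. This is (2).

Let $1\le j\le\ell$. The $j$-dimensional space $\mathrm{span}(g_1,\dots,g_j)$ contains a unit vector $g$ orthogonal to the points picked in the first $j-1$ steps. This vector is also orthogonal to $V$, and hence to $U_{j-1}$. By the choice of $g_j$,
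$$\mathrm{err}(U_{j-1})\ge\sigma(g)\ge\sigma_j .$$
Suppose that $U_{j-1}$ is bad, and let $\rho=\mathrm{err}(U_{j-1}+F)/\mathrm{err}(U_{j-1})$. Then $\rho\le1$ and $\rho\sigma_j\le\mathrm{err}(U_{j-1}+F)\le\|a-c\|_p\le2$. Therefore
$$\rho\,|f_j|\le\rho\,(1+L_j)\le1+6r/\epsilon\le7r/\epsilon .$$
By Lemma 1, $\mathbb E[Z_j]\le(7r/\epsilon)^p\,|f_j|^{-p}\,\mathbb E[Z_{j-1}]$. As $Z_0\le\prod_j|f_j|^p$, we conclude that
$$\mathbb E[Z_\ell]\le(7r/\epsilon)^{pr}.\tag{5}$$
Now apply (3) with $t=\ell$. □

**COROLLARY 6.** *In time $O(mnT)$, where $T=O(k\,\epsilon^{-\gamma}\log(2k/\epsilon))$, we can find at most $T$ input points whose span, with probability at least $3/4$, contains a subspace of dimension at most $k$ and error at most $(1+\epsilon)\,\mathrm{err}(H_k^*)$.*

PROOF. Apply Theorem 5 with $V=\{0\}$, $H=H_k^*$, $r=k$ and $\eta=1/4$. If we maintain the residuals $a_i-\pi_{U_t}a_i$, each step takes $O(mn)$ operations. □

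If the input has rank at least $k$, so does the sample, and the subspace can be extended to dimension exactly $k$. This gives the dimension reduction of [4], which used $\tilde O(k^{p+3}+(k/\epsilon)^{p+2})$ points. The error of the whole span is at most that of any subspace of it, so we also obtain the bi-criteria result [4, Theorem 8], which used $\tilde O(k^2(k/\epsilon)^{p+1})$ points and $\tilde O(mn\,k^3(k/\epsilon)^{p+1})$ time.

### 5.2 Existence of a smaller subset

If we only ask for existence, the dependence on $p$ disappears.

**PROPOSITION 7.** *Some set of at most $k+(3k/\epsilon)\log(7k/\epsilon)$ input points has a span that contains a subspace of dimension at most $k$ and error at most $(1+\epsilon)\,\mathrm{err}(H_k^*)$.*

PROOF. If $\mathrm{err}(H_k^*)=0$, take a maximal independent set of input points. Otherwise use the construction of Theorem 5 with $V=\{0\}$, $H=H_k^*$ and $r=k$. By (5), some outcome of the first $\ell\le k$ steps either reaches a good subspace, and we are done, or ends at a subspace $U$ with $\phi(U)\le(7k/\epsilon)^k$.

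From there, as long as some point satisfies $d(a_i,U)>(1+\epsilon/3)\,d(a_i,U+F)$, add it to $U$. By (1), each addition divides $\phi$ by at least $1+\epsilon/3\ge2^{\epsilon/3}$. By (i), there are at most $(3k/\epsilon)\log(7k/\epsilon)$ additions. When they stop, (4) with $W=U+F$, together with $z_i\le x_i$, gives $|a_i-\pi_Uc_i|\le(1+\epsilon/3)|a_i-c_i|$ for every $i$. So $U$ is good, by the computation in (ii). □

## 6. DIMENSION REDUCTION FOR PROJECTIVE CLUSTERING

We again use the algorithm of Section 3. The sampling rule printed in [4, Section 7] lacks the exponent $p$. We read this as a misprint, since the other sampling rules of that paper all have it.

**COROLLARY 8.** *Suppose that $\dim V\ge k$, that $\mathrm{err}(V)\le2\,\mathrm{err}(H^*)$, and that*
$$T\ge(3/\epsilon)^\gamma\big(pks\log(7/\epsilon)+\log(4ks)\big).$$
*Then, with probability at least $1-1/(4ks)$, the subspace $U_T$ contains $s$ subspaces of dimension $k$ whose union $H'$ satisfies $\mathrm{err}(H')\le(1+\epsilon)\,\mathrm{err}(H^*)$.*

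PROOF. Apply Theorem 2 with $H=H^*$, $r=ks$ and $\eta=1/(4ks)$. The projection of $H^*$ onto a good $U_t$ is a union of $s$ subspaces of dimension at most $k$. Extend each of them to dimension $k$ inside $U_T$. □

This is Theorem 11 of [4], with $O(ks\,\epsilon^{-\gamma}\log(2/\epsilon))$ samples in place of $\tilde O((k^2/\epsilon)^pk^4s/\epsilon^2)$. By Theorem 5, the hypothesis on $\mathrm{err}(V)$ can be dropped if we take $O(ks\,\epsilon^{-\gamma}\log(2ks/\epsilon))$ samples.
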